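\documentclass[authoryear,11pt]{elsarticle}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,graphicx,tikz,enumitem,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}{Construction}

\newcommand{\FPT}{\textsf{FPT}\xspace}
\newcommand{\XNLP}{\textsf{XNLP}\xspace}
\newcommand{\NP}{\textsf{NP}\xspace}
\newcommand{\chains}{\operatorname{chains}}
\newcommand{\prc}{\operatorname{prec}}
\newcommand{\cZ}{\mathsf{Z}}
\newcommand{\cD}{\mathsf{D}}
\newcommand{\cX}{\mathsf{X}}

\begin{document}
\begin{frontmatter}

\title{XNLP-Completeness of Single-Machine Scheduling with Time Windows and Chain-Uniform Processing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robotic Process Automation leads to single-machine problems in which jobs with release times and deadlines wait in $k$ queues, modeled as precedence chains. Dvo\v{r}\'ak et al.\ proved that deciding feasibility is \XNLP-hard parameterized by $k$, with two processing times and two window sizes. Their chains mix the two processing times, and they asked whether the problem is \FPT when every chain has only one. We show that this case is strongly \XNLP-complete for every fixed pair of processing times $2\le p<q$, even when all jobs have the same window size. The same holds if instead the windows are prec-consistent and each chain has its own window size. It also holds without any precedences when $k$ counts the window sizes. Under the Exponential Time Hypothesis, none of these three problems is solvable in $f(k)n^{o(k)}$ time. Together with Sgall's algorithm for processing times $\{1,q\}$, this classifies the three problems for every fixed finite set of processing times. We also prove that $1|\prc,r_j,d_j|*$ is in \XNLP parameterized by the precedence width when all numbers are given in binary.
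\end{abstract}

\begin{keyword}
Scheduling \sep Time windows \sep Chains \sep Parameterized Complexity \sep XNLP
\end{keyword}
\end{frontmatter}

\section{Introduction}

In Robotic Process Automation (RPA), software robots carry out routine business transactions. Pending transactions wait in queues and are usually served in order of arrival. Each has to be finished within a time limit set by a Service Level Agreement (SLA). \citet{Dvorak26} model one robot serving $k$ queues as the problem $1|\chains(k),r_j,d_j|*$, in the notation of \citet{Graham79}. Here the jobs form $k$ precedence chains, job $j$ must run for $p_j$ consecutive time units between its release time $r_j$ and its deadline $d_j$, and the question is whether one machine can process all jobs.

A system has many more jobs than queues, which makes $k$ a natural parameter. Dvo\v{r}\'ak et al.\ solve the problem in $n^{O(k)}$ time. Their main theorem says that it is \XNLP-hard, already with any two prescribed processing times and two window sizes $d_j-r_j$. In their proof each chain spells a word whose letters are processing times, and a feasible schedule interleaves these words into a target word.

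That proof depends on mixing different processing times within a queue. Often, however, a queue holds transactions of a single kind, so that all its jobs have the same processing time $p_Q$ and the same SLA $\Delta_Q$. Each word then repeats one letter, and interleaving such words is trivial. Dvo\v{r}\'ak et al.\ leave open whether the problem with $p_j=p_Q$ is fixed-parameter tractable in $k$.

We prove that it remains \XNLP-hard whenever two processing times larger than $1$ are allowed. In fact, with such processing times, a small number of window sizes causes hardness without any precedence constraints.

\section{Related work}

\subsection*{Robotic process automation}
Besides the results above, \citet{Dvorak26} identify two tractable cases. The problem is \FPT in $k$ if processing times, release times and deadlines are all constant on each chain. It is polynomial if there is one window size and the windows are prec-consistent (see Section~\ref{sec:prelim}). They also give a prec-consistent variant of their hardness result, again with mixed chains. Finally, they place $1|\prc,r_j,d_j|*$ in \XNLP for the width $w$ of the precedence relation, provided that the input is unary or $p_{\max}\le n^{f(w)}$, and ask whether this proviso is needed.

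\subsection*{Scheduling}
The problem $1|r_j,d_j|*$ is strongly \NP-hard \citep{GareyJ79}. It is polynomial for equal processing times \citep{Simons78} and for processing times in $\{1,q\}$ \citep{Sgall12}. \citet{Elffers14} proved it \NP-complete for every fixed pair $2\le p<q$.

Their proof is the closest predecessor of ours, and we borrow two of its ideas. One is that an isolated unit of idle time cannot be used by any job. The other is that nested windows act as two stacks, one for each processing time, in which an inner and an outer window together store information. Each level of their stacks carries one bit, so the nesting depth and the number of window sizes grow with the input formula. A parameterized reduction must store a whole counter on each level and manipulate it using jobs of constant length.

\subsection*{Parameterized complexity}
\citet{Mallem24} showed that $1|\prc,r_j,d_j|C_{\max}$ with prec-consistent windows is \FPT in the \emph{proper level}, the largest number of windows that extend beyond a given window on both sides. Few window sizes bound the depth of nesting, but they do not bound the proper level. \citet{Bevern16} used \textsc{Binary Shuffle Product} to obtain hardness for scheduling parameterized by width. \citet{BodlaenderM26} proved that problem \XNLP-complete, which is the starting point of Dvo\v{r}\'ak et al. We reduce instead from the counter machines of \citet{BGNS24}.

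\section{Contribution and outline}

Fix integers $2\le p<q$ and let all processing times be in $\{p,q\}$. We prove that feasibility is strongly \XNLP-hard parameterized by $k$ in each of three settings:
\begin{itemize}
\item there are no precedences and at most $k$ window sizes (Theorem~\ref{thm:noprec});
\item there are $k$ chains, each with one processing time and one window size, and the windows are prec-consistent (Theorem~\ref{thm:preccon});
\item there are $k$ chains, each with one processing time, and all jobs have the same window size (Theorem~\ref{thm:onesize}).
\end{itemize}
In each setting the Exponential Time Hypothesis excludes running time $f(k)n^{o(k)}$.

For $p\ge2$, Theorem~\ref{thm:onesize} strengthens the main theorem of \citet{Dvorak26} in two respects at once: processing times become chain-uniform, and two window sizes become one. For $p=1$ the second strengthening still applies to their \XNLP-hardness (Remark~\ref{rem:unit}), while the first makes the problem polynomial. We also prove \XNLP membership without any bound on the numbers (Theorem~\ref{thm:member}) and derive a dichotomy over all fixed finite sets of processing times (Theorem~\ref{thm:dichotomy}). This answers two of the three open questions of Dvo\v{r}\'ak et al. Table~\ref{tab:results} compares the results.

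\begin{table}[t]
\centering
\caption{Earlier results (top) and results of this paper (bottom). The integers $p<q$ are fixed.}
\label{tab:results}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Variant of $1|r_j,d_j|*$ & Parameter & Result & Reference\\
\midrule
$p_j\in\{1,q\}$ & -- & \textsf{P} & \citet{Sgall12}\\
$p_j\in\{p,q\}$, $p\ge2$ & -- & \NP-complete & \citet{Elffers14}\\
$\chains(k)$, $p_j\in\{p,q\}$, two window sizes & $k$ & \XNLP-complete & \citet{Dvorak26}\\
$\chains(k)$, $p_Q$, $r_Q$, $d_Q$ & $k$ & \FPT & \citet{Dvorak26}\\
$\prc$, prec-consistent, one window size & -- & \textsf{P} & \citet{Dvorak26}\\
\midrule
$p_j\in\{p,q\}$, $p\ge2$, no precedences & $\#(d_j-r_j)$ & \XNLP-complete & Theorems~\ref{thm:noprec}, \ref{thm:dichotomy}\\
$\chains(k)$, $p_Q\in\{p,q\}$, $p\ge2$, $\Delta_Q$, prec-consistent & $k$ & \XNLP-complete & Theorems~\ref{thm:preccon}, \ref{thm:dichotomy}\\
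$\chains(k)$, $p_Q\in\{p,q\}$, $p\ge2$, one window size & $k$ & \XNLP-complete & Theorems~\ref{thm:onesize}, \ref{thm:dichotomy}\\
$\prc$, arbitrary binary numbers & width $w$ & in \XNLP & Theorem~\ref{thm:member}\\
\bottomrule
\end{tabular}}
\end{table}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:hard} contains the reductions and Section~\ref{sec:alg} the upper bounds. Section~\ref{sec:rpa} interprets the results for RPA, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Parameterized complexity}
We write $[a]=\{1,\ldots,a\}$. A parameterized problem is in \XNLP if a nondeterministic machine decides an instance $(x,k)$ in time $f(k)|x|^{O(1)}$ and working space $f(k)\log|x|$, for a computable $f$. Hardness refers to \emph{pl-reductions}. These use working space $f(k)+O(\log|x|)$ and bound the new parameter by a computable function of $k$. An \XNLP-hard problem is \textsf{W}[$t$]-hard for every $t$ \citep{BGNS24}. Hardness is \emph{strong} if it persists under unary encoding.

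\subsection*{Exponential Time Hypothesis}
We use the Exponential Time Hypothesis (ETH) only through a theorem of \citet{Chen06}. Under ETH, no algorithm decides in time $f(\kappa)n^{o(\kappa)}$, with $f$ computable, whether an $n$-vertex graph has a clique of size $\kappa$.

\subsection*{Scheduling}
An instance has $n$ jobs with integer data $p_j\ge1$ and $r_j,d_j\ge0$. The \emph{window} of $j$ is $[r_j,d_j)$, and its \emph{size} is $d_j-r_j$. The number of distinct window sizes is denoted $\#(d_j-r_j)$. A \emph{feasible schedule} places every job $j$ in an interval of length $p_j$ inside its window, so that the intervals are disjoint and $j$ runs before $j'$ whenever $j\prec j'$. The \emph{width} of $\prec$ is the size of a largest antichain.

A quantity is \emph{chain-uniform} if it is constant on each chain $Q$. We write $p_j=p_Q$ and $d_j-r_j=\Delta_Q$ accordingly. Windows are \emph{prec-consistent} if $j\prec j'$ implies $r_j+p_j\le r_{j'}$ and $d_j+p_{j'}\le d_{j'}$. A \emph{batch} is a set of jobs with a common processing time and a common window. Its jobs need not run consecutively. The following exchange argument is folklore.

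\begin{observation}\label{obs:swap}
In an instance without precedences, let $j_1,j_2,\ldots$ be jobs with equal processing times, nondecreasing release times and nondecreasing deadlines. In any feasible schedule, these jobs can be permuted among their start times so that they run in this order and the schedule stays feasible.
\end{observation}
\begin{proof}
If $a<b$ and $j_b$ runs before $j_a$, then both run inside $[r_{j_b},d_{j_a})$. This interval lies in both windows, so we can swap the two jobs. Each swap reduces the number of inversions.
\end{proof}

\section{Hardness results}\label{sec:hard}

Fix integers $2\le p<q$. Jobs of length $p$ are \emph{short} and jobs of length $q$ are \emph{long}. We reduce from the acceptance problem for nondeterministic nondecreasing checking counter machines.

\begin{center}
\begin{tabular}{|r|p{0.8\textwidth}|}
\hline
&\textsc{Accepting NNCCM}\\\hline
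Input: & Positive integers $\kappa,N$ in unary, and a sequence of $R\ge1$ \emph{checks} $(i,i',z,z')$ with $i,i'\in[\kappa]$ and $z,z'\in\{0,\ldots,N\}$.\\\hline
Question: & Are there integers $0\le x_{1,i}\le\cdots\le x_{R,i}\le N$ for all $i\in[\kappa]$ such that, for every $t$, the $t$-th check $(i,i',z,z')$ satisfies $x_{t,i}\ne z$ or $x_{t,i'}\ne z'$?\\\hline
\end{tabular}
\end{center}

We call such numbers an \emph{accepting run}. The number $x_{t,i}$ is the value of counter $i$ at check $t$.

\begin{theorem}[\citealp{BGNS24}]\label{thm:nnccm}
\textsc{Accepting NNCCM} is \XNLP-complete parameterized by $\kappa$.
\end{theorem}

The reduction has two layers. The first builds a \emph{switch}, a stretch of time that can be used in only two modes. The modes may differ by arbitrarily many jobs, and no mixture of them is feasible. The second layer stores counter values in nested windows. It uses switches to move the values back and forth between a stack of short jobs and a stack of long jobs.

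\subsection{Cells and switches}

Let $c=\lfloor q/p\rfloor$, $c'=\lfloor 2q/p\rfloor$ and $\gamma=c'-c-1$. Since $c\ge1$ and $c'\in\{2c,2c+1\}$, we have $0\le\gamma\le c$.

\begin{construction}[Cells]\label{con:cell}
A \emph{cell} is a time interval of length $F=10q$. Its last $\omega$ time units form its \emph{open part}. There are three kinds of cells.
\begin{center}
\begin{tabular}{cccc}
\toprule
Kind & $\omega$ & Short capacity & Long capacity\\
\midrule
$\cZ$ & $q$ & $c$ & $1$\\
$\cD$ & $2q$ & $c'$ & $2$\\
$\cX$ & $(c+5)p$ & $c+1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
As $\omega<6q$, the number $g=\lfloor(F-\omega-2q)/p\rfloor$ is at least $2$. With time measured from the start of the cell, each cell has a batch of two long \emph{guards} with window $[0,2q)$ and a batch of $g$ short guards with window $[F-\omega-gp,F-\omega)$.

An $\cX$ cell also has two batches of two short \emph{markers} each. Measured from the start of the open part, their windows are $[1,3p)$ and $[(c+2)p,\,4p+q+1)$. Both lie in the open part, because $q+1\le(c+1)p$.
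\end{construction}

All instances below live on a horizon tiled by cells. Jobs other than guards and markers are called \emph{ordinary}. When we say that a cell \emph{holds} some jobs, we count only ordinary jobs.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.85cm,y=0.8cm]
\foreach \a in {2,4,6,8}{\draw[fill=black!15] (\a,1.3) rectangle ++(2,0.7);}
\foreach \a in {0,10}{\draw[fill=blue!15] (\a,1.3) rectangle ++(2,0.7);}
\node at (1,1.65) {short};\node at (11,1.65) {short};
\foreach \a in {1,3,8,10}{\draw[fill=black!15] (\a,0.3) rectangle ++(2,0.7);}
\draw[fill=red!20] (5,0.3) rectangle (8,1);\node at (6.5,0.65) {long};
\draw[->] (0,0)--(12.5,0);
\foreach \x in {0,...,12}{\draw (\x,0.08)--(\x,-0.08) node[below]{\small\x};}
\end{tikzpicture}
\caption{The open part of an $\cX$ cell for $p=2$ and $q=3$, with markers in gray.}
\label{fig:cell}
\end{figure}

\begin{lemma}\label{lem:cell}
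In a feasible schedule, every ordinary job runs inside the open part of one cell, and the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item The numbers of short and long jobs held by a cell are at most its respective capacities.
\item A cell filled to its long capacity holds no short job. A $\cD$ cell holding one long job holds at most $c$ short jobs.
\end{enumerate}
Conversely, the guards and markers of a cell can be placed so as to leave room for its full short capacity. They can also be placed so as to leave room for its full long capacity.
\end{lemma}
\begin{proof}
Each guard batch fills its window. Outside the open parts this leaves only gaps shorter than $p$, and consecutive open parts are separated by guards. This proves the first assertion. For $\cZ$ and $\cD$ cells, the remaining assertions follow from the value of $\omega$.

Consider an $\cX$ cell, with time measured from the start of its open part (Figure~\ref{fig:cell}). The markers leave $(c+1)p$ free time units, so the cell holds at most $c+1$ short jobs. Placing the markers in $[p,3p)$ and $[(c+2)p,(c+4)p)$ leaves room for $1+(c-1)+1$ short jobs.

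Suppose that the cell holds a long job $j$. If $j$ ran before a marker of the first batch, then $j$ and that whole batch would run inside $[0,3p)$. If $j$ ran after a marker of the second batch, then $j$ and that whole batch would run inside $[(c+2)p,(c+5)p)$. Both are impossible, since $2p+q>3p$. So $j$ runs between the two batches, and these five jobs exactly fill $[1,4p+q+1)$. This placement respects the marker windows. It leaves two gaps, of lengths $1$ and $(c+1)p-q-1$. Both are shorter than $p$, as $p\ge2$ and $q\ge cp$. Hence the cell holds no other job.
\end{proof}

A \emph{domino} consists of two consecutive cells and a batch of short \emph{tie} jobs whose window is the union of the two cells. The number of ties is the smaller of the two short capacities. We use five kinds of dominoes:
\[
L_1=(\cD,\cX),\qquad L_0=(\cX,\cD),\qquad S_1=(\cZ,\cX),\qquad S_0=(\cX,\cZ),\qquad E=(\cZ,\cZ).
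\]
The first two have $c+1$ ties, and the others have $c$.

\begin{construction}[Switch]\label{con:switch}
Let $H\ge2$ be an integer. For each \emph{mode} $o\in\{0,1\}$ and each $h\in\{1,2\}$, let $a_h^o$ and $b_h^o$ be nonnegative integers such that
\begin{equation}\label{eq:spec}
a_h^o\le 2H,\qquad b_1^o+b_2^o=H,\qquad b_1^1\ge b_1^0+2.
\end{equation}
Put $m=(2c+6)H$ and
\[
\ell_1^1=b_1^1-1,\qquad \ell_1^0=b_1^0,\qquad \ell_2^1=b_2^1,\qquad \ell_2^0=b_2^0-1,\qquad
e_h^o=cH+a_h^o-\gamma\,\ell_h^{1-o}.
\]
Then $0\le\ell_h^o\le H$ and $0\le e_h^o\le(c+2)H$.

The switch consists of two consecutive \emph{halves} of $m$ dominoes each, so a half has length $M=2mF$. For both $o$, half $h$ contains $\ell_h^o$ dominoes $L_o$ and $e_h^o$ dominoes $S_o$. These are at most $m$ in total, and the remaining dominoes are of kind $E$. The first half begins with all its $L_1$ dominoes, and the second half ends with all its $L_0$ dominoes. The other dominoes of a half are sorted by kind in any fixed way.

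For every two consecutive dominoes of the switch, add one long \emph{link} job. Its window consists of the second cell of the earlier domino and the first cell of the later one. For each half, add a batch of $cH$ short \emph{ballast} jobs whose window is that half.
\end{construction}

\begin{lemma}\label{lem:switch}
Consider an instance made of $T$ consecutive switches with the same $H$, together with additional short and long \emph{external} jobs. Assume that the window of each external job is a union of consecutive halves, and that exactly $TH$ external jobs are long. The instance is feasible if and only if we can choose a mode for each switch and assign each external job to a half inside its window so that half $h$ of a switch in mode $o$ receives at most $a_h^o$ short and at most $b_h^o$ long jobs.
\end{lemma}
\begin{proof}
In mode $1$, \emph{reserve} the first cell of each domino for long jobs and the second for short jobs. In mode $0$, do the opposite. A schedule \emph{follows} mode $o$ on a switch if each of its cells holds only jobs of the length for which it is reserved.

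We first compute the capacity left for external jobs in half $h$ when mode $o$ is followed. The ties of a domino must be in its cell reserved for short jobs. They leave short capacity $\gamma$ in an $L_{1-o}$ domino, $1$ in an $S_o$ domino and $0$ in every other domino. After the ballast is subtracted, the short capacity left is
\[
\gamma\,\ell_h^{1-o}+e_h^o-cH=a_h^o.
\]
The cells reserved for long jobs have total long capacity $m+\ell_h^o$, and each link window contains exactly one such cell. In mode $1$, every domino except the first of the switch holds one link. In mode $0$, every domino except the last does. By the definition of $\ell_h^o$, the long capacity left is $b_h^o$.

Suppose that modes and an assignment are given. By Lemma~\ref{lem:cell}, every cell can provide its full capacity for the length for which it is reserved. Place the ties and links as just described. The remaining places in each half suffice for its ballast and its external jobs, whose windows contain the whole half. So the instance is feasible.

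Conversely, take a feasible schedule. By the computation above, it suffices to show that it follows a mode on every switch. Fix a switch, number its dominoes $1,\ldots,2m$, and call a cell \emph{occupied} if it holds a long job.

The two cells of a domino are never both occupied. Otherwise, by Lemma~\ref{lem:cell}(b), an $L_0$ or $L_1$ domino would hold at most $c$ short jobs, and any other domino would hold none, so the ties would not fit. Hence, if the second cell of domino $j+1$ is occupied, then its first cell is not, and the link forces the second cell of domino $j$ to be occupied. The dominoes with an occupied second cell therefore form a prefix $1,\ldots,u$, where $0\le u\le2m$. Ordinary long jobs use only second cells in this prefix and only first cells after it.

The switch has $H-1$ dominoes $L_1$ and $H-1$ dominoes $L_0$. Let $\varphi(u)$ be the number of $L_1$ dominoes minus the number of $L_0$ dominoes among the first $u$. Summing long capacities, we find that the switch holds at most
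\begin{equation}\label{eq:long}
2m+H-1-\varphi(u)
\end{equation}
long jobs. Clearly $\varphi(0)=\varphi(2m)=0$. We claim that $\varphi(u)\ge1$ for all other $u$. By~\eqref{eq:spec},
\[
\ell_1^1-\ell_1^0=\ell_2^0-\ell_2^1=b_1^1-b_1^0-1\ge1.
\]
For $1\le u\le m$, the claim follows because the first half begins with all its $L_1$ dominoes. For $m<u<2m$, the value $\varphi(u)$ is the excess of $L_0$ over $L_1$ among the last $2m-u$ dominoes. This is positive because the second half ends with all its $L_0$ dominoes.

Thus no switch holds more than $2m+H-1$ long jobs. The instance has $T(2m-1)$ links and $TH$ long external jobs, so every switch holds exactly that many. By~\eqref{eq:long}, we get $u\in\{0,2m\}$, and every cell counted in~\eqref{eq:long} is filled to its long capacity. By Lemma~\ref{lem:cell}(b), these cells hold no short job. The schedule therefore follows mode $1$ if $u=0$, and mode $0$ if $u=2m$.
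\end{proof}

\subsection{Hardness without precedences}

\begin{construction}\label{con:main}
Given an instance of \textsc{Accepting NNCCM}, put $H=9N$. The scheduling instance $\mathcal I$ consists of $T=2\kappa NR$ consecutive switches, numbered in time order, and of external jobs. Its horizon is $[0,D)$ with $D=2MT$.

\emph{Layout.} The switches are divided into $R$ consecutive \emph{rounds}. Round $t$ consists of the \emph{blocks}
\[
A_{t,1},\ldots,A_{t,\kappa},\ B_{t,\kappa},\ldots,B_{t,1},
\]
in this order. Each block has $N$ switches, and its $v$-th switch has \emph{threshold} $v$.

\emph{Registers.} For $i\in[\kappa]$, the \emph{short registers} are the sets $A_{t,i}\cup B_{t,i}$ with $t\in[R]$. The \emph{long registers} are the sets $B_{t-1,i}\cup A_{t,i}$ with $t\in[R+1]$, where $B_{0,i}=A_{R+1,i}=\emptyset$. In each of these unions, the switches of the first block \emph{write} the register and those of the second block \emph{read} it. Every switch belongs to one short and one long register. The \emph{level} of a switch of threshold $v$ in one of its registers is defined as follows.
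\begin{center}
\begin{tabular}{lcc}
\toprule
& Mode $0$ & Mode $1$\\
\midrule
The switch writes the register & $0$ & $9v$\\
The switch reads the register & $9(v-1)$ & $H$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Rewards.} Let the $t$-th check be $(i,i',z,z')$. In block $A_{t,i}$, we \emph{reward} mode $0$ of the switch of threshold $z$ and mode $1$ of the switch of threshold $z+1$, whenever these switches exist. We do the same in $A_{t,i'}$ with $z'$. So at most four switches per round have a rewarded mode.

\emph{Switch data.} For each switch, let $a_1^o$ and $b_1^o$ be its levels in mode $o$ in its short and its long register, respectively. Put $b_2^o=H-b_1^o$. Put $a_2^o=H-a_1^o+2$ if mode $o$ is rewarded, and $a_2^o=H-a_1^o$ otherwise. Since $b_1^1-b_1^0\ge9$ and $H+2\le2H$, conditions~\eqref{eq:spec} hold.

\emph{External jobs.} A register with switches $s_1<\cdots<s_\nu$ gets $\nu$ batches of $H$ jobs each. The jobs are short for a short register and long for a long one.
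\begin{itemize}
\item For $j\in[\nu-1]$ there is a \emph{transfer} batch $G_j$. It is released at the midpoint of $s_j$ if $s_j$ writes the register, and at the start of $s_j$ otherwise. It is due at the midpoint of $s_{j+1}$ if $s_{j+1}$ reads the register, and at the end of $s_{j+1}$ otherwise.
\item There is one \emph{filler} batch, whose window extends from the start of $s_1$ to the end of $s_\nu$.
\end{itemize}
Finally, each round gets a batch of two short \emph{check} jobs whose window is that round.
\end{construction}

The long registers partition the switches, so there are exactly $TH$ long external jobs and Lemma~\ref{lem:switch} applies. Informally, mode $1$ at threshold $v$ says that the counter is at least $v$. A rewarded mode certifies that a check is passed and makes room for the check jobs.

\begin{lemma}\label{lem:correct}
The instance $\mathcal I$ is feasible if and only if there is an accepting run.
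\end{lemma}
\begin{proof}
\emph{From a run to a schedule.} Let $(x_{t,i})$ be an accepting run, and put $x_{R+1,i}=N$. A switch of threshold $v$ in $A_{t,i}\cup B_{t,i}$ gets mode $1$ if $v\le x_{t,i}$, and mode $0$ otherwise.

Consider the register $A_{t,i}\cup B_{t,i}$ or the register $B_{t-1,i}\cup A_{t,i}$, and put $W=9x_{t,i}$. Write $\lambda(s)$ for the level of switch $s$ in this register under the chosen mode. The table of levels and the monotonicity of the counters give
\begin{equation}\label{eq:sandwich}
\lambda(s)\le W\ \text{ if $s$ writes},\qquad \lambda(s)\ge W\ \text{ if $s$ reads}.
\end{equation}
For jobs of this register's length, switch $s_j$ offers $\lambda(s_j)$ places in its first half and at least $H-\lambda(s_j)$ in its second half. List these $H$ places, starting with those of the first half. Give the first $W$ to $G_{j-1}$ and the other $H-W$ to $G_j$, where both $G_0$ and $G_\nu$ denote the filler batch. Every batch receives exactly $H$ places.

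A window could be violated in only two ways. If $s_j$ writes, the transfer batch $G_j$ may not use the first half of $s_j$. If $s_j$ reads, the transfer batch $G_{j-1}$ may not use its second half. By~\eqref{eq:sandwich}, neither happens.

It remains to assign the check jobs. Let the $t$-th check be $(i,i',z,z')$ and assume by symmetry that $x_{t,i}\ne z$. If $x_{t,i}<z$, the switch of threshold $z$ in $A_{t,i}$ exists and has mode $0$. If $x_{t,i}>z$, the switch of threshold $z+1$ exists and has mode $1$. In both cases a rewarded mode is chosen, and its two extra places take the check jobs. By Lemma~\ref{lem:switch}, $\mathcal I$ is feasible.

\emph{From a schedule to a run.} Take modes and an assignment as in Lemma~\ref{lem:switch}. Fix a register, a switch $s$ that writes it and a switch $s'$ that reads it, so that $s<s'$. With $\lambda$ as above, we claim that
\begin{equation}\label{eq:levels}
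\lambda(s)\le\lambda(s').
\end{equation}
We count external jobs of this register's length whose windows lie between the midpoints of $s$ and $s'$. If $j$ switches of the register lie strictly between $s$ and $s'$, then $j+1$ of its transfer batches have such windows. By the order of the blocks, every other switch between $s$ and $s'$ belongs to a register of the same job length that lies entirely between $s$ and $s'$. Such a register contributes all its batches, one per switch. Altogether there are at least $H(s'-s)$ such jobs.

The halves between the two midpoints can receive at most
\[
\bigl(H-\lambda(s)\bigr)+H(s'-s-1)+\lambda(s')+8
\]
jobs of this length. The last term accounts for rewards: they concern only short jobs, and a short register lies within one round. Hence $\lambda(s)\le\lambda(s')+8$. All levels are multiples of $9$, so~\eqref{eq:levels} follows.

By~\eqref{eq:levels} and the table of levels, we obtain the following property.
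\begin{quote}
$(*)$ If a switch of threshold $v$ writes a register and has mode $1$, then every switch of threshold at most $v$ that reads this register has mode $1$.
\end{quote}
Let $y^+_{t,i}$ be the largest threshold of a switch of $A_{t,i}$ in mode $1$, or $0$ if there is none. Let $y^-_{t,i}$ be the largest $v\in\{0,\ldots,N\}$ such that the first $v$ switches of $A_{t,i}$ all have mode $1$. Then $y^-_{t,i}\le y^+_{t,i}$. For $t<R$, apply $(*)$ first to $A_{t,i}\cup B_{t,i}$ and then to $B_{t,i}\cup A_{t+1,i}$. This gives $y^+_{t,i}\le y^-_{t+1,i}$. Thus every choice of $x_{t,i}\in\{y^-_{t,i},y^+_{t,i}\}$ is nondecreasing in $t$.

The short registers and check jobs of round $t$ account for $2\kappa NH+2$ short jobs with windows inside that round. Without rewards, the round could receive only $2\kappa NH$. So some switch of the round is in a rewarded mode. Let the $t$-th check be $(i,i',z,z')$, and assume by symmetry that the reward comes from $i$ and $z$. If it is mode $0$ at threshold $z$, choose $x_{t,i}=y^-_{t,i}<z$. If it is mode $1$ at threshold $z+1$, choose $x_{t,i}=y^+_{t,i}>z$. For the other counters choose either value. All checks are passed, so this is an accepting run.
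\end{proof}

\begin{lemma}\label{lem:structure}
The instance $\mathcal I$ can be computed in polynomial time and logarithmic space, with its numbers in unary. It has at most $2\kappa+10$ window sizes. Its batches can be partitioned, also in logarithmic space, into $O(\kappa)$ \emph{families} with the following property. The batches of a family have the same processing time $\pi$, the same number $g$ of jobs and the same window size, and their release times differ pairwise by at least $g\pi$.
\end{lemma}
\begin{proof}
As $p$ and $q$ are fixed, both $D$ and the number of jobs are $O(\kappa N^2R)$. The data of each job are obtained from a constant number of indices by arithmetic and by looking up one check. This gives the time and space bounds.

The jobs of the switches use at most eight window sizes: four for guards, two for markers, $2F$ for ties and links, and $M$ for ballast. A transfer batch within one block has window size $3M$. Between the two blocks of a register lie $2j$ other blocks, where $0\le j<\kappa$. The transfer batch joining them has window size $(2jN+1)\cdot2M$, and the filler has window size $(2j+2)N\cdot2M$. For $j=\kappa-1$, the latter is also the window size of the check jobs. The filler of a register with only one block has window size $2NM$. In total there are at most $2\kappa+10$ sizes.

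Put two batches in the same family if they agree in role (guard, marker, tie, link, ballast, transfer, filler or check), processing time, number of jobs and window size. Each role has at most three batch cardinalities for each processing time, so there are $O(\kappa)$ families. In a family of transfer or filler batches, the release times are distinct multiples of $M$, and $M\ge Hq$. In any other family, the windows are pairwise disjoint and have size at least $g\pi$.
\end{proof}

\begin{theorem}\label{thm:noprec}
For all fixed integers $2\le p<q$, the problem $1|r_j,d_j,p_j\in\{p,q\}|*$ is strongly \XNLP-hard parameterized by $k=\#(d_j-r_j)$. Under ETH, it has no $f(k)n^{o(k)}$-time algorithm for any computable $f$.
\end{theorem}
\begin{proof}
Hardness follows from Theorem~\ref{thm:nnccm} and Lemmas~\ref{lem:correct} and~\ref{lem:structure}.

For the lower bound we use a standard repetition argument. Take a graph with vertex set $\{0,\ldots,N\}$ and an integer $2\le\kappa\le N+1$. List all checks $(i,i',z,z')$ with $i<i'$ for which $z$ and $z'$ are equal or nonadjacent, and repeat this list $\kappa N+1$ times. A clique of size $\kappa$ gives an accepting run with constant counters. Conversely, the counters of an accepting run increase at most $\kappa N$ times in total. They are therefore constant during some copy of the list, and their values there form a clique of size $\kappa$.

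Composing this with Construction~\ref{con:main} gives a polynomial-time reduction from \textsc{Clique} with $k\le2\kappa+10$. The bound now follows from the theorem of \citet{Chen06}.
\end{proof}

\subsection{Hardness with prec-consistency}

We next turn the families into queues, each with its own processing time and SLA.

\begin{theorem}\label{thm:preccon}
For all fixed integers $2\le p<q$, the problem $1|\chains(k),r_j,d_j,p_j=p_Q\in\{p,q\}|*$ is strongly \XNLP-hard parameterized by $k$, even if the window sizes are chain-uniform and the windows are prec-consistent. Under ETH, this case has no $f(k)n^{o(k)}$-time algorithm for any computable $f$.
\end{theorem}
\begin{proof}
Make each family of $\mathcal I$ a chain, ordering its batches by release time and the jobs within a batch arbitrarily. By Observation~\ref{obs:swap}, this preserves feasibility. In a batch of $g$ jobs with processing time $\pi$ and window $[r,d)$, the $i$-th job is now forced to run inside
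\[
[\,r+(i-1)\pi,\ d-(g-i)\pi\,).
\]
We take this as its new window. Its size is $d-r-(g-1)\pi$, which is constant on the chain.

Within a batch, release times and deadlines increase by $\pi$ from each job to the next. Between consecutive batches they increase by at least $\pi$, because the original windows are shifted by at least $g\pi$ (Lemma~\ref{lem:structure}). So the new windows are prec-consistent. The transformation takes logarithmic space and produces $O(\kappa)$ chains. Both claims follow as in Theorem~\ref{thm:noprec}.
\end{proof}

\subsection{Hardness with a single window size}

In a chain, a job inherits the release times of its predecessors and the deadlines of its successors. Two jobs with very large windows can therefore enforce a small window together.

\begin{theorem}\label{thm:onesize}
For all fixed integers $2\le p<q$, the problem $1|\chains(k),r_j,d_j,p_j=p_Q\in\{p,q\}|*$ restricted to $\#(d_j-r_j)=1$ is strongly \XNLP-hard parameterized by $k$, and strongly \NP-hard when $k$ is unbounded. Under ETH, it has no $f(k)n^{o(k)}$-time algorithm for any computable $f$.
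\end{theorem}
\begin{proof}
We arrange the batches of $\mathcal I$ in chains, ordering the jobs within each batch arbitrarily.
\begin{itemize}
\item One chain lists, for each domino in time order, the short guards of its first cell and then its ties.
\item One chain lists, for each link in time order, the long guards of the first cell of its window and then the link.
\item What remains of each family forms one chain, ordered by release time.
\end{itemize}
There are $O(\kappa)$ chains, each with one processing time. If $\mathcal I$ is feasible, it has a feasible schedule that respects them. In the first two chains, the order of the batches holds automatically, since ordinary jobs run in open parts. For the order within a batch, and for the other chains, we apply Observation~\ref{obs:swap}.

Now consider a batch with window $[r,d)\subseteq[0,D)$. Give its last job the window $[d,d+D)$, and give all its other jobs the window $[r+D,r+2D)$. All new windows have size $D$. Both intervals contain $[r+D,d+D)$, so the schedule above, delayed by $D$, is feasible for the new instance.

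Conversely, take a feasible schedule of the new instance and a batch with original window $[r,d)$. The batch is finished by $d+D$, the deadline of its last job. If it has at least two jobs, it starts no earlier than $r+D$, the release time of its first job. A batch with only one job is a link or a batch of ties. It is preceded in its chain by a batch of at least two guards whose original release time is at least $r$. So it too starts no earlier than $r+D$. Advancing the schedule by $D$ gives a feasible schedule of $\mathcal I$.

The transformation takes logarithmic space, so \XNLP-hardness and the ETH bound follow as in Theorem~\ref{thm:noprec}. The reduction from \textsc{Clique} in that proof takes polynomial time with unary output, which gives strong \NP-hardness.
\end{proof}

\begin{remark}\label{rem:unit}
If chains may mix processing times, one window size suffices for strong \XNLP-hardness even when $p=1$. The reduction of \citet{Dvorak26} starts from words $u_1,\ldots,u_\ell,v$ over $\{p,q\}$ with matching letter counts. A chain of guards with tight windows cuts a horizon $[0,D)$ into gaps whose lengths spell $v$. Each $u_i$ becomes a chain of jobs with window $[0,D)$. Replace every guard by a batch of two guards that fills its window, keeping the gap lengths and enlarging $D$ accordingly. Then change the guard windows as in the proof above, and give all other jobs the window $[D,2D)$. The gaps are only translated, so the new instance is equivalent to the old one.
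\end{remark}

\section{Algorithmic results}\label{sec:alg}

\subsection{Membership in \XNLP with binary numbers}

Following \citet{Dvorak26}, we guess the schedule job by job and represent the set of scheduled jobs by its maximal elements. They also store the current time, which is why they need bounded numbers. We represent the current time implicitly, using a second set of jobs.

\begin{theorem}\label{thm:member}
The problem $1|\prc,r_j,d_j|*$, with arbitrary numbers encoded in binary, is in \XNLP parameterized by the width $w$ of the precedence relation.
\end{theorem}
\begin{proof}
An instance $x$ is feasible exactly if some linear extension of $\prec$ meets all deadlines when each job starts as early as possible. We guess such an extension one job at a time.

Let $S$ be the set of jobs scheduled so far. If $S\ne\emptyset$, let $j_0$ be the latest of them that started at its release time. Such a job exists, since the first job does so. Let $S_0$ be the set of jobs scheduled before $j_0$. The machine has not been idle since $j_0$ started, so the current time is
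\[
\tau=r_{j_0}+\sum_{j\in S\setminus S_0}p_j.
\]
Both $S$ and $S_0$ are closed under predecessors, so each is determined by its at most $w$ maximal elements. We store only these elements and $j_0$, in $O(w\log n)$ bits.

In one step we guess a job $j$ and verify that $j\notin S$ and that all its predecessors are in $S$. If $S=\emptyset$ or $r_j\ge\tau$, we set $(j_0,S_0):=(j,S)$. We then add $j$ to $S$ and verify that the new value of $\tau$ is at most $d_j$. We accept after $n$ steps.

Membership tests and updates of the maximal elements reduce to reachability queries in the precedence graph. Since $\mathsf{NL}=\mathsf{coNL}$ \citep{Immerman88,Szelepcsenyi88}, we can guess the answer to each query and verify it in logarithmic space and polynomial time.

To compare $\tau$ with a number in the input, we generate the bits of $\tau$ by column addition, starting from the least significant bit. There are at most $n+1$ summands, so the carry and the column sum need $O(\log n)$ bits. Besides the current position, we remember only which number was larger at the last position where they differed. The whole algorithm takes polynomial time and $O(w\log|x|)$ space.
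\end{proof}

\subsection{A dichotomy for fixed processing times}

We use the theorem of \citet{Sgall12} that $1|r_j,d_j,p_j\in\{1,q\}|*$, with integer data, is solvable in polynomial time.

\begin{theorem}\label{thm:dichotomy}
Let $P$ be a fixed finite set of positive integers, and consider the problems
\begin{enumerate}[label=(\roman*)]
\item $1|r_j,d_j,p_j\in P|*$ parameterized by $\#(d_j-r_j)$, and
\item $1|\chains(k),r_j,d_j,p_j=p_Q\in P|*$ parameterized by $k$.
\end{enumerate}
If $P$ has at most one element larger than $1$, both are solvable in polynomial time. Otherwise both are strongly \XNLP-complete, and (ii) remains so under the window restrictions of either Theorem~\ref{thm:preccon} or Theorem~\ref{thm:onesize}.
\end{theorem}
\begin{proof}
Suppose that $P\subseteq\{1,q\}$. Sgall's algorithm solves (i). For (ii), replace each release time by the maximum over the job and its predecessors. Likewise, replace each deadline by the minimum over the job and its successors. The set of feasible schedules does not change, and both quantities are now nondecreasing along each chain. By Observation~\ref{obs:swap}, the precedences can be dropped, which leaves an instance of (i).

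Otherwise $P$ contains integers $2\le p<q$, and Theorems~\ref{thm:noprec}, \ref{thm:preccon} and~\ref{thm:onesize} give hardness. Theorem~\ref{thm:member} gives membership for (ii). For (i), form one chain for each combination of processing time and window size, ordered by release time with ties broken by index. By Observation~\ref{obs:swap}, this is a pl-reduction to (ii) with $k\le|P|\cdot\#(d_j-r_j)$.
\end{proof}

\section{Consequences for RPA scheduling algorithms}\label{sec:rpa}

\citet[Section~7.2]{Dvorak26} discuss systems in which each queue has its own processing time and SLA, and they bound the error of the earliest-due-date rule there. Theorem~\ref{thm:preccon} shows that exact feasibility in this model is not \FPT in the number of queues unless $\mathsf{FPT}=\mathsf{W[1]}$. Under ETH, the exponent of their $n^{O(k)}$ dynamic program is optimal up to a constant factor even for these systems.

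Their two tractable cases also cannot be relaxed in the obvious ways. By Theorem~\ref{thm:preccon}, a common window for each queue cannot be weakened to a common window size for each queue, unless $\mathsf{FPT}=\mathsf{W[1]}$. By Theorem~\ref{thm:onesize}, their polynomial algorithm for a single SLA needs its assumption of prec-consistency, unless $\mathsf{P}=\mathsf{NP}$.

\section{Conclusion}\label{sec:conclusion}

For any two fixed processing times larger than $1$, single-machine scheduling with time windows is \XNLP-complete in the number of chains, even with chain-uniform processing times and one window size. Without precedences, it is \XNLP-complete in the number of window sizes.

We have not addressed the remaining question of \citet{Dvorak26}, on chains parameterized by the number of job types $(r_j,d_j,p_j)$. Our instances have many distinct release times, so they do not bear on it. Their window sizes also range from constant to polynomial. It would be interesting to know whether the problem without precedences becomes \FPT when the ratio of the largest to the smallest window size is an additional parameter.

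\end{document}
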